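# Surjective cellular automata with positive additive noise forget rapidly: a proof from Jensen's inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taati proved that a surjective cellular automaton on $\mathbb Z^d$ with positive additive noise converges exponentially fast to the uniform Bernoulli measure, and that a region of diameter $n$ mixes in $O(\log n)$ steps. We give a short, self-contained proof of the full theorem that uses no information theory. The proof rests on one fact: the inequality $\int e^g\,d\lambda\le 1$, where $\lambda$ is the uniform Bernoulli measure, survives when a local observable $g$ is pulled back by one time step and multiplied by a fixed constant larger than $1$.

## 1 Introduction

### 1.1 Background

A reversible computer never erases information, so it has no way to dispose of the errors that noise introduces [3]. Aharonov, Ben-Or, Impagliazzo and Nisan [1] made this precise for circuits: the state of a noisy reversible circuit is close to uniform after a time logarithmic in its size.

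For surjective cellular automata (CA) with positive additive noise, Marcovici, Sablik and Taati [8] proved convergence to the uniform Bernoulli measure from shift-invariant initial measures. Taati [13] removed the restriction on the initial measure and obtained an exponential rate. That proof bounds the flow of entropy across the boundary of a region by means of the Garden-of-Eden theorem, and then removes the boundary term by a bootstrap argument.

The simplest earlier proof known to us is due to Marcovici and Taati [9]. It covers all positive-rate probabilistic CA with an invariant Bernoulli measure, and in discrete time it needs no bootstrap. It follows the relative entropy of finite regions, using the weak and strong data processing inequalities and the tensorisation of the latter. Nelson, Rajakumar and Gullans [11, Lemma 3.2] have a related estimate for quantum circuits with depolarising noise, in which entropy decay is set against the size of a light cone.

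Here we follow a single observable backwards in time. The advantage is that the dynamics acts on observables linearly. The noise can then be handled term by term in a telescoping sum, and the CA becomes a change of variables. No entropy, data processing inequality, Pinsker inequality or Garden-of-Eden theorem is needed. Apart from elementary bounds on the exponential function, the only result we quote is Jensen's inequality.

Several of the underlying ideas are known. Lemma 2 is the convex dual of the entropy contraction used in [1, 9, 13], and such dualities are classical [2, 4, 5]. Lemma 3 is the balance theorem [6, 10], whose usual counting proof we include. Playing an exponential gain against a finite speed of propagation is familiar from [9, 11] and from Glauber dynamics [12]. Our contribution is the direct argument on the dual side, which proves the whole theorem from first principles. Section 4 compares it step by step with the entropy proof.

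Sections 1.2 and 1.3 give the definitions and the theorem. Section 2 contains the entire proof. Section 3 records two by-products, and Section 4 closes with a discussion.

### 1.2 Setting

**General notation.** The alphabet $\Sigma$ is a finite Abelian group with at least two elements, and $\bar h:=\log|\Sigma|$. Logarithms are natural. The uniform Bernoulli measure on $\Sigma^{\mathbb Z^d}$ is denoted by $\lambda$, its marginal on $A\subseteq\mathbb Z^d$ by $\lambda_A$, and the integral of $g$ by $\lambda(g)$. We write $\|\mu-\nu\|_{\rm TV}:=\sup_E|\mu(E)-\nu(E)|$.

The *diameter* of a finite non-empty set $A\subseteq\mathbb Z^d$ is the least $n$ for which $A$ fits in a translate of $\{0,\dots,n-1\}^d$. We set $\mathcal M^s(A):=A+\{-s,\dots,s\}^d$.

**Cellular automata.** A CA of radius $r$ is a map $F:\Sigma^{\mathbb Z^d}\to\Sigma^{\mathbb Z^d}$ that commutes with translations and for which $(Fx)_i$ depends only on the restriction of $x$ to $\mathcal M^r(\{i\})$. Reversible CA are in particular surjective.

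**Noise.** Let $q$ be a strictly positive probability distribution on $\Sigma$, and let $Z$ be a random configuration whose symbols are independent with law $q$. The perturbation of $F$ with *positive additive noise* is the probabilistic CA (PCA) $\Phi$ with trajectories
$$X^t=FX^{t-1}+Z^t\qquad(t\ge1).$$
Here $Z^1,Z^2,\dots$ are independent copies of $Z$. The initial configuration $X^0$ is arbitrary, possibly random, and independent of them.

Fix $\kappa\in(0,1)$ with $q\ge\kappa/|\Sigma|$, and put $\rho:=1-\kappa$. Then
$$q=\kappa\cdot\mathrm{Uniform}(\Sigma)+\rho\,\tilde q$$
for some probability distribution $\tilde q$. Unless $q$ is uniform, one may take $\kappa=|\Sigma|\min q$.

**Observables.** An *observable on* a finite set $A$ is a real function of the configuration that depends only on the cells in $A$. An *event on* $A$ is defined likewise. The noise and the PCA act on observables by
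$$(Tg)(x):=\mathbb E\,g(x+Z),\qquad \Phi g:=(Tg)\circ F.$$
Thus $\mathbb E\,g(X^t)=\mathbb E\,(\Phi^tg)(X^0)$. If $g$ is an observable on $A$, then $Tg$ is an observable on $A$, and $\Phi^tg$ is an observable on $\mathcal M^{rt}(A)$.

**Ergodicity.** A PCA is *ergodic* if it has a unique invariant measure and the law of $X^t$ converges weakly to that measure for every $X^0$. It is *exponentially ergodic* if, in addition, the total variation distance on each finite set $A$ is at most $\alpha_Ae^{-\beta t}$. Here $\beta>0$ does not depend on $A$, and neither constant depends on $X^0$.

### 1.3 Statement of the theorem

**Theorem 1** (Surjective CA with additive noise; Taati [13]). *Let $F$ be a surjective CA on $\Sigma^{\mathbb Z^d}$, and let $\Phi$ be its perturbation with positive additive noise. Then $\Phi$ is exponentially ergodic, and its invariant measure is $\lambda$. Moreover, there are constants $\alpha,\beta,a,b>0$ such that*
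$$\big\|\mathbb P(X^t_A\in\cdot)-\lambda_A\big\|_{\rm TV}\le\alpha\,e^{-\beta t}\,n^{(d-1)/2}\tag{1}$$
*for every trajectory, every finite set $A$ of diameter $n$, and every $t\ge a\log n+b$.*

We will deduce this from an explicit bound. If $F$ has radius $r$, then for all $t\ge0$,
$$\big\|\mathbb P(X^t_A\in\cdot)-\lambda_A\big\|_{\rm TV}^2\le 2\bar h\,\rho^t\,|\mathcal M^{rt}(A)|.\tag{2}$$

## 2 Amplification of fair observables

Call an observable $g$ **fair** if $\lambda(e^g)\le1$.

In the gambling language of Kelly [7], $e^g$ is the payoff of a unit bet that makes no profit on average against pure noise. We will see that $\rho^{-t}\Phi^tg$ is fair whenever $g$ is. But such a bet on $N$ cells can never pay more than $|\Sigma|^N$, and $\Phi^tg$ involves only polynomially many cells. This gives an exponentially small upper bound on $\Phi^tg$.

### 2.1 Effect of additive noise on fair observables

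Let $U_k$ be the operator that averages an observable uniformly over the symbol at cell $k$. Splitting the law of $Z_k$ into its uniform part and $\tilde q$ gives
$$T=\kappa\,TU_k+\rho\,R_k,\tag{3}$$
where $R_k$ is defined like $T$, except that $Z_k$ has law $\tilde q$. The operators $U_k$ and $R_k$ commute, since each averages over the addition of an independent random configuration.

**Lemma 2** (Effect of additive noise). *If $g$ is fair, then so is $Tg/\rho$.*

*Proof.* Label the cells on which $g$ depends by $1,\dots,m$. Let $h_m:=e^g$ and $h_{k-1}:=U_kh_k$, so that $h_0=\lambda(e^g)\le1$. The observable $g_k:=\log(h_k/h_{k-1})$ depends only on the cells $1,\dots,k$, and
$$g\le g_1+\dots+g_m,\qquad U_ke^{g_k}=1.$$
Since $U_kg_k\le U_k(e^{g_k}-1)=0$, identity (3) gives $Tg_k/\rho\le R_kg_k$. By Jensen's inequality,
$$U_k\,e^{Tg_k/\rho}\le U_kR_k\,e^{g_k}=R_kU_k\,e^{g_k}=1.\tag{4}$$
Now $e^{Tg/\rho}\le\prod_{k=1}^m e^{Tg_k/\rho}$, and the $k$-th factor depends only on the cells $1,\dots,k$. Apply $U_m,U_{m-1},\dots,U_1$ in this order. By (4), each application lets us drop the last remaining factor. Hence $\lambda(e^{Tg/\rho})\le1$. ∎

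### 2.2 Effect of a surjective CA on fair observables

**Lemma 3** (Effect of a surjective CA [6, 10]). *A surjective CA $F$ on $\Sigma^{\mathbb Z^d}$ preserves $\lambda$. In particular, if $g$ is fair, then so is $g\circ F$.*

*Proof.* Let $r$ be the radius of $F$. By surjectivity, each pattern on a cube of side $\ell$ is the image of at least one pattern on the concentric cube of side $\ell+2r$. So every event $E'$ on a cube of side $\ell$ satisfies
$$\lambda(F^{-1}E')\ge|\Sigma|^{\ell^d-(\ell+2r)^d}\,\lambda(E').$$
Let $E$ be an event on a cube of side $n$. Take for $E'$ the intersection of the translates of $E$ by the vectors in $(n+2r)\{0,\dots,k-1\}^d$, and take $\ell=k(n+2r)$. These $k^d$ translates depend on disjoint sets of cells, and so do their preimages. By independence,
$$\lambda(F^{-1}E)^{k^d}\ge|\Sigma|^{-O(k^{d-1})}\,\lambda(E)^{k^d}.$$
Taking $k^d$-th roots and letting $k\to\infty$ gives $\lambda(F^{-1}E)\ge\lambda(E)$. The same inequality for the complement of $E$ gives equality. ∎

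### 2.3 Evolution of fair observables

**Proposition 4** (Evolution of fair observables). *Let $\Phi$ be the perturbation of a surjective CA of radius $r$ with positive additive noise. If $g$ is a fair observable on $A$, then for every configuration $x$ and every $t\ge0$,*
$$(\Phi^tg)(x)\le\bar h\,\rho^t\,|\mathcal M^{rt}(A)|.$$

*Proof.* By Lemmas 2 and 3, the linear operator $\Phi/\rho$ preserves fairness. So $G:=\rho^{-t}\Phi^tg$ is a fair observable on $B:=\mathcal M^{rt}(A)$. Keeping one term of the sum that defines $\lambda(e^G)$, we get $|\Sigma|^{-|B|}e^{G(x)}\le1$. That is, $G(x)\le\bar h|B|$. ∎

### 2.4 Proof of the theorem

*Proof of Theorem 1.* Fix a trajectory, a time $t$ and an event $E$ on $A$. Set
$$\delta:=\mathbb P(X^t\in E)-\lambda(E),\qquad u:=\delta\cdot\big(\mathbf 1_E-\lambda(E)\big).$$
Then $\lambda(u)=0$, $\lambda(u^2)\le\delta^2/4$ and $\mathbb E\,u(X^t)=\delta^2$. Since $|u|\le1$, we have $e^u\le1+u+u^2$, so
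$$\lambda(e^u)\le1+\delta^2/4\le e^{\delta^2/2}.$$
Thus $g:=u-\delta^2/2$ is a fair observable on $A$. By Proposition 4,
$$\delta^2/2=\mathbb E\,g(X^t)=\mathbb E\,(\Phi^tg)(X^0)\le\bar h\,\rho^t\,|\mathcal M^{rt}(A)|.$$
As $E$ was arbitrary, this proves (2).

It remains to choose the constants. Take any $0<\beta<\frac12\log(1/\rho)$, and define $\eta>0$ by $\rho=e^{-2\beta-2\eta}$. Since $|\mathcal M^{rt}(A)|\le n^d(2rt+1)^d$, the right-hand side of (2) is at most
$$\big[2\bar h\,(2rt+1)^de^{-\eta t}\big]\cdot\big[n\,e^{-\eta t}\big]\cdot e^{-2\beta t}\,n^{d-1}.$$
The first bracket is bounded over $t\ge0$ by a constant $\alpha^2$, with $\alpha\ge1$. The second is at most $1$ once $t\ge\eta^{-1}\log n$. This gives (1) with $a=1/\eta$ and $b=1$.

For all $t\ge0$, the same expression bounds the distance by $\alpha n^{d/2}e^{-\beta t}$. So the law of every trajectory converges exponentially fast to $\lambda$, and no other measure can be invariant. Finally, $\lambda$ is invariant, because both $F$ and the noise preserve it. ∎

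## 3 Rapid information loss

### 3.1 Surjective CA on an infinite lattice

Let $t_{\rm mix}(A,\varepsilon)$ be the first time from which the law of $X^t_A$ stays within total variation distance $\varepsilon$ of $\lambda_A$, for every initial configuration. Bound (2) controls this time by the number of cells in $A$, however far apart they are.

**Corollary 5** (Mixing time). *Let $\Phi$ be the perturbation of a surjective CA on $\Sigma^{\mathbb Z^d}$ with positive additive noise, and let $\alpha,\beta$ be as in Section 2.4. For every finite non-empty $A$ and every $0<\varepsilon<1$,*
$$t_{\rm mix}(A,\varepsilon)\le\Big\lceil\frac1{2\beta}\log|A|+\frac1\beta\log\frac\alpha\varepsilon\Big\rceil.$$

*Proof.* We have $|\mathcal M^{rt}(A)|\le|A|(2rt+1)^d$. By (2), the distance at time $t$ is therefore at most $\alpha|A|^{1/2}e^{-\beta t}$. ∎

### 3.2 PCA with an invariant Bernoulli measure

The argument does not owe its brevity to the special form of $\Phi$. Combined with the noise decomposition of [9, Section 4.1], it also proves the general discrete-time theorem of that paper.

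A general PCA of radius $r$ updates the cells independently. A cell whose radius-$r$ neighbourhood shows the pattern $v$ receives the symbol $c$ with probability $\varphi(v,c)$.

**Theorem 6** (Positive-rate PCA; Marcovici and Taati [9]). *Let $\Phi$ be a PCA of radius $r$ on $\Sigma^{\mathbb Z^d}$ with a strictly positive local rule $\varphi$ and an invariant Bernoulli measure $\pi$ with marginal $p$. Let $\kappa\in(0,1)$ satisfy $\varphi(v,c)\ge\kappa p(c)$ for all $v$ and $c$. Then (2) holds with $\rho=1-\kappa$, with $\pi$ in place of $\lambda$, and with $\log(1/\min p)$ in place of $\bar h$.*

*Proof.* Invariance and the positivity of $\varphi$ imply $\min p>0$. Define fairness using $\pi$, and let $U_k$ average over cell $k$ according to $p$. Put
$$T:=\prod_j(\kappa U_j+\rho I),\qquad R_k:=\prod_{j\ne k}(\kappa U_j+\rho I).$$
On any given observable, all but finitely many factors act trivially. Identity (3) holds and $R_k$ commutes with $U_k$, so the proof of Lemma 2 applies unchanged.

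We have $\Phi g=\Psi(Tg)$, where $\Psi$ is the PCA with local rule $(\varphi-\kappa p)/\rho$. The factor $\kappa U_j+\rho I$ has inverse $(I-\kappa U_j)/\rho$, so every observable $h$ equals $Tg$ for some observable $g$. Therefore
$$\pi(\Psi h)=\pi(\Phi g)=\pi(g)=\pi(Tg)=\pi(h).$$
By Jensen's inequality, $\pi(e^{\Psi h})\le\pi(\Psi e^h)=\pi(e^h)$. So $\Psi$ preserves fairness, which replaces Lemma 3.

Each pattern on a finite set $B$ has probability at least $(\min p)^{|B|}$. With this in place of $|\Sigma|^{-|B|}$, Proposition 4 and (2) follow as before. ∎

## 4 Discussion

**What is saved compared with the entropy proof?**

Write $D_A(t)$ for the relative entropy of the law of $X_A^t$ with respect to $\lambda_A$. Specialised to Theorem 1 and reduced to its essentials, the entropy method of [9, 11] establishes
$$D_A(t)\le\rho\,D_{\mathcal M^r(A)}(t-1),$$
iterates this, and converts the result to total variation. That route and ours both need the balance theorem and the size of the light cone. Their other ingredients compare as follows.

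| Step | Entropy proof | Present proof |
|---|---|---|
| The CA | Data processing inequality between two windows | The identity $\lambda(e^{g\circ F})=\lambda(e^g)$ |
| Noise on one cell | Strong data processing inequality, in conditional form | Jensen's inequality, in (4) |
| Noise on many cells | Chain rule for the input and for the output, and data processing to compare the two conditionings | Linearity of $T$ on one telescoping sum |
| Total variation | Pinsker's inequality | $e^u\le1+u+u^2$ for $\lvert u\rvert\le1$ |

The third row is where linearity matters most. The conditional distributions of a noisy configuration are not the noisy versions of the original conditional distributions, so the entropy proof has to compare them. By contrast, $T$ maps $\sum_kg_k$ to $\sum_kTg_k$, and each term depends on no more cells than before.

The two methods are linked by the Gibbs variational formula: $D_A(t)$ is the supremum of $\mathbb E\,g(X^t)$ over the fair observables $g$ on $A$. They therefore give the same exponential rate. What we gain is a simpler proof, not a better estimate.

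**Is there a proof by coupling?**

There is one when $q\ge1/(2|\Sigma|)$, so that we may take $\kappa=\rho=1/2$. Give a configuration $Y\sim\lambda$ two children as follows. Independently at each cell $i$, a fair coin selects one child to receive $(FY)_i$ plus a sample from $\tilde q$, and the other child receives a fresh uniform symbol.

Each child arises from $Y$ by one step of $\Phi$, yet by Lemma 3 the two children are independent with law $\lambda$. Repeating the construction gives $2^t$ trajectories $X^{\cdot,j}$ with a common start $Y$ and independent endpoints. Since $2^t(\Phi^tg)(Y)=\mathbb E\big[\sum_jg(X^{t,j})\,\big|\,Y\big]$, Jensen's inequality gives
$$\lambda\big(e^{2^t\Phi^tg}\big)\le\lambda(e^g)^{2^t}.$$
This is the preservation of fairness used in Proposition 4. We do not know a construction of this kind for arbitrarily weak noise.
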